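# Step-Based and Episode-Based Experience Replay for Policy Optimization: The Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experience replay can store single transitions, short segments or whole episodes. We determine how this choice affects the sample complexity of policy optimization when all policies overlap well with a common behavior policy. Suppose that the buffer keeps $h$ steps of each episode, in a bounded number of segments, and that the critic class has approximation error $\beta$. In logarithmic dimension, the minimax number of episodes needed to find an $\varepsilon$-stationary policy is $\widetilde\Theta(\varepsilon^{-2}+\beta\gamma^{2h}\varepsilon^{-3})$, where $\gamma$ is the discount factor. The lower bound allows an unlimited buffer, unlimited computation, any selection rule and adaptively chosen behavior policies. Without a critic, step-based replay therefore cannot beat the rate $\varepsilon^{-3}$, which we attain with no buffer at all, whereas episode-based replay attains $\varepsilon^{-2}$. For finding a near-optimal policy, the separation is exponential in the dimension. The matching algorithm needs neither Bellman completeness nor state density ratios.

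## 1 Introduction

Policy gradient (PG) methods spend most of their data on gradient estimation, and experience replay tries to lower this cost by using old data again. Zheng, Xie, Feng and Choy (2026) distinguish two designs. Episode-based replay multiplies likelihood ratios (LR) along a trajectory. Step-based replay weights each transition by one ratio and leaves the state distribution uncorrected.

Their method, Variance Reduction Experience Replay (VRER), is step-based and admits an old batch when its policy is close to the current one. Their analysis treats the advantage function as known, and it needs $\widetilde O(\varepsilon^{-4})$ samples to reach gradient norm $\varepsilon$. This is also the rate without replay. They leave the direct control of replay bias as an open problem. We study the question behind their work: *when closeness of policies is no obstacle, how much can replay accelerate policy optimization, and how does the answer depend on the unit that is stored?*

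Let $h$ be the number of steps kept from each episode, and let $\beta\le 1$ be the normalized approximation error of the critic class, with $\beta=1$ meaning no critic. We show that the minimax number of episodes is

$$\widetilde\Theta\big(\varepsilon^{-2}+\beta\,\gamma^{2h}\,\varepsilon^{-3}\big).\tag{1}$$

| Unit kept from each episode | Critic | Episodes, up to logarithms |
|---|---|---|
| one transition | none | $\varepsilon^{-3}$ |
| one transition | error $\beta$ | $\varepsilon^{-2}+\beta\varepsilon^{-3}$ |
| $h$ consecutive transitions | none | $\varepsilon^{-2}+\gamma^{2h}\varepsilon^{-3}$ |
| the whole episode | any | $\varepsilon^{-2}$ |

The paper makes three contributions. First, we prove the lower bound in (1) for all learners, on instances whose likelihood ratios are arbitrarily close to one. The same construction separates the two designs exponentially for global optimization. Second, we give a matching algorithm. It shows that step-based replay reaches $\varepsilon^{-2}$ once the critic class contains accurate value functions, even though the critic has to be learned from stale transitions. Third, we show that one transition per episode, together with the rewards, suffices for the rate $\widetilde O(\varepsilon^{-3})$ in any dimension, without a critic or an overlap condition.

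Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 develops the estimators, Section 5 gives the algorithm, and Section 6 states the upper and lower bounds. All proofs are in the appendices.

## 2 Related Works

Variance-reduced PG methods reach gradient norm $\varepsilon$ with $O(\varepsilon^{-3})$ episodes by using trajectory-level ratios (Xu et al., 2020; Paczolay et al., 2024). Paczolay et al. also give a matching lower bound when no overlap is assumed, and Arjevani et al. (2023) give one for stochastic gradient oracles in high dimension. Under overlap, Montenegro et al. (2026a) replay whole episodes and obtain $\widetilde O(\varepsilon^{-2})$ in our normalization. The upper bound in the last row of the table is therefore known. Step-based reuse has been studied through asymptotic convergence (Lin et al., 2025) and policy improvement bounds (Queeney et al., 2021; Montenegro et al., 2026b). Fedus et al. (2020) found experimentally that multi-step returns are important for profiting from larger buffers.

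In offline RL with realizable value functions, independent transitions can be intractable (Foster et al., 2022). Trajectories help under linear realizability (Tkachuk et al., 2024), though not in general (Jia et al., 2024). Those results concern fixed datasets. Here the learner collects its own data and only needs a stationary point. We know of no earlier separation of the two replay designs in this setting, and of no tight dependence on the segment length.

Our proofs adapt several known ideas.

- Pairwise critic tournaments come from Xie and Jiang (2021) and Liu et al. (2025). Amortila et al. (2024) ignore small disagreements between candidates to avoid amplifying misspecification.
- The recursive gradient estimate follows SPIDER (Fang et al., 2018). Fatkhullin et al. (2023) sample at extrapolated parameters, whereas we extrapolate the policy itself.
- Hidden paths go back to Hirsch et al. (1989) and Vavasis (1993). See arXiv:2612.39689 for a recent fixed-dimensional bound with exact oracles.
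- Our accounting of information resembles the hybrid argument of Bennett et al. (1997). It uses a variant of the standard bound on noisy influences (O'Donnell, 2014).

## 3 Problem Description

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max(x,0)$. The quantities $\gamma$, $c$ and $m$ introduced below are fixed. The letter $C$ denotes positive constants depending only on them, and $\varepsilon$ is smaller than such a constant. The symbols $\widetilde O$ and $\widetilde\Theta$ hide these constants and powers of $\log(d/\varepsilon)$.

### 3.1 Markov Decision Process

The MDP has a measurable state space, finitely many actions, an initial state $s_1$, a discount factor $\gamma\in(0,1)$ and rewards $|r(s,a)|\le1$. Policies $\pi_\theta$ are indexed by a closed box $\Theta\subset\mathbb R^d$ with sides at most $1/\varepsilon$. With $V^\theta$ the value function of $\pi_\theta$, the objective is

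$$J(\theta)=(1-\gamma)V^\theta(s_1)=\sum_{t\ge1}J_t(\theta),\qquad J_t(\theta)=(1-\gamma)\gamma^{t-1}\mathbb E_\theta[r_t].$$

A point $\theta\in\Theta$ is *$\varepsilon$-stationary* if $\nabla J(\theta)$ is within distance $\varepsilon$ of the normal cone of $\Theta$ at $\theta$. At interior points this means $\|\nabla J(\theta)\|\le\varepsilon$.

### 3.2 Segment-Based Experience Replay

We use the restart dynamics of Zheng et al. (2026). An episode starts at $s_1$ and consists of $\tau$ transitions $(s_t,a_t,r_t,s_{t+1})$. The length $\tau$ is independent of the trajectory, with $\mathbb P(\tau\ge t)=\gamma^{t-1}$.

In each episode, an *$(m,\ell)$-learner* does the following.

1. It chooses any Markov behavior policy, based on all its past observations.
2. It observes $\tau$ and all rewards $r_1,\dots,r_\tau$.
3. It requests at most $m$ segments, each of at most $\ell$ consecutive transitions. Each position may depend on everything observed so far. The remaining states and actions are not observed.

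Memory and computation are unlimited. We set $h=m\ell$.

Step-based replay is the case $\ell=1$. It includes the standard sampler that draws one transition from the occupancy measure, because the last transition of an episode has exactly that law. Episode-based replay is the case $\ell=\infty$, where $\gamma^h=0$.

### 3.3 Regularity Conditions

**A.1 (Smooth policies).** The probabilities $\pi_\theta(a|s)$ are positive. The score $\nabla\log\pi_\theta(a|s)$ has norm at most $1$ and is $1$-Lipschitz in $\theta$.

**A.2 (Overlap).** For a known policy $\pi_0$ and a constant $c\in(1,1/\gamma)$, the ratio $f_\theta(s,a)=\pi_\theta(a|s)/\pi_0(a|s)$ satisfies $\mathbb E_{a\sim\pi_0(\cdot|s)}[f_\theta(s,a)^2]\le c$ for all $s$ and $\theta$.

**A.3 (Critic class).** A finite class $\mathcal V$ of functions bounded by $1/(1-\gamma)$ and a number $\beta\in[\varepsilon,1]$ are known. For every $\theta$, some $v\in\mathcal V$ satisfies $\|v-V^\theta\|_\infty\le\beta/(1-\gamma)$.

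Assumption A.2 is a statewise second-moment analogue of the VRER selection rules. Assumption A.3 always holds with $\mathcal V=\{0\}$ and $\beta=1$, and an infinite class can be replaced by an $\varepsilon$-net.

A *problem* consists of the state and action spaces, $s_1$, the policy class, $\pi_0$, $\mathcal V$ and $\beta$. A learner *solves* it if it succeeds with probability at least $2/3$ for every transition kernel and reward function consistent with A.3.

Let $P_\theta$ be the state transition operator of $\pi_\theta$. Let $d_0$ be the normalized discounted state occupancy of $\pi_0$, and let $\|\cdot\|_0$ be the norm of $L^2(d_0)$.

**Lemma 1 (Smoothness).** *Under A.1, $\|\nabla J_t\|\le(1-\gamma)t\gamma^{t-1}$. Any sum of distinct terms $J_t$ has an $L$-Lipschitz gradient, where $L=2/(1-\gamma)^2$.*

**Lemma 2 (Contraction).** *Under A.2, let $\kappa=\sqrt{\gamma c}<1$. Every bounded $v$ satisfies $\|\gamma P_\theta v\|_0\le\kappa\|v\|_0$ and $|v(s_1)|\le(1-\gamma)^{-1/2}\|v\|_0$.*

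## 4 Likelihood Ratio Based Estimation from Stored Segments

Choose $H=O(\log(1/\varepsilon))$ with $(1-\gamma)\sum_{t>H}t\gamma^{t-1}\le\varepsilon/64$, and define

$$J^{\rm head}=\sum_{t\le h}J_t,\qquad J^{\rm tail}=\sum_{h<t\le H}J_t.$$

We estimate the head by replay and the tail from new episodes.

Let $\mathcal N$ be an $\varepsilon/(128L)$-net of $\Theta$ with $\log|\mathcal N|=\widetilde O(d)$. In Sections 4.1 and 4.2, expectations are estimated by the geometric median of means (Minsker, 2015). Given $n\ge C\log(1/\zeta)$ independent copies of a random vector $X$, with $\zeta\le1/2$, its error is at most

$$C\sqrt{\mathbb E\|X\|^2\log(1/\zeta)/n}\tag{2}$$

with probability at least $1-\zeta$. It does not require knowledge of $\mathbb E\|X\|^2$.

### 4.1 Step-Based Critic Selection

Put $b=\beta/(1-\gamma)$, $b'=4b/(1-\gamma)$ and $\omega=(1-\kappa)/2$. For $v,v'\in\mathcal V$, let

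$$g=\operatorname{sign}(v-v')\,(|v-v'|-b')_+$$

be their soft-thresholded difference. On the last transition $(s,a,r,s')$ of an episode of $\pi_0$, define

$$Z_{\theta,v,v'}=g(s)\big[v(s)-f_\theta(s,a)(r+\gamma v(s'))\big]-2b|g(s)|-\omega g(s)^2.$$

Estimate its mean by $\widehat Z_{\theta,v,v'}$, and choose $\hat v_\theta\in\arg\min_v\max_{v'}\widehat Z_{\theta,v,v'}$.

**Proposition 3 (Critic Error).** *Suppose A.2 and A.3 hold, and use $n_0=\widetilde O((d+\log|\mathcal V|)\varepsilon^{-2})$ episodes. With probability at least $0.9$, every $\theta\in\mathcal N$ satisfies the pointwise bound*

$$|\hat v_\theta-V^\theta|\le\frac{5\beta}{(1-\gamma)^2}+|g_\theta|$$

*for some function $g_\theta$ with $\|g_\theta\|_0\le\varepsilon/8$.*

The misspecification term is bounded pointwise. An $h$-step backup therefore shrinks it by $\gamma^h$, whereas an $L^2$ bound would only give $\kappa^h$.

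### 4.2 Multi-Step Likelihood Ratio Estimators

From $n_0$ further episodes of $\pi_0$, keep the first $h$ transitions, using $m$ adjacent segments. With $F_t=\prod_{j\le t}f_\theta(s_j,a_j)$, form the per-decision statistics (Precup et al., 2000)

$$X_\theta=(1-\gamma)\Big[\sum_{t\le\min(\tau,h)}F_tr_t+\gamma\,\mathbf 1\{\tau\ge h\}F_h\,\hat v_\theta(s_{h+1})\Big],$$

$$X'_\theta=(1-\gamma)\sum_{t\le\min(\tau,h)}F_tr_t\sum_{j\le t}\nabla\log\pi_\theta(a_j|s_j).$$

For $\theta\in\mathcal N$, let $\widehat J(\theta)$ and $\widehat G(\theta)$ estimate their means. Extend $\widehat G$ to $\Theta$ by taking the nearest net point.

**Proposition 4 (Replay Bias).** *Under A.1–A.3, the following hold together with probability at least $0.8$:*

$$\max_{\mathcal N}|\widehat J-J|\le\frac{5\beta\gamma^h}{1-\gamma}+\frac\varepsilon4,\qquad \sup_\Theta\|\widehat G-\nabla J^{\rm head}\|\le\frac\varepsilon{64}.$$

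*On this event, a maximizer of $\widehat J$ over $\mathcal N$ has value at least $\max_\Theta J-\Delta$, where $\Delta=10\beta\gamma^h/(1-\gamma)+\varepsilon$.*

### 4.3 Amplified Likelihood Ratio Estimator

A one-step ratio misses the change in the state distribution caused by a policy update. We measure that change by running an exaggerated version of the update. For $\|\theta'-\theta\|=\eta\le1/4$ and $\lambda\in[0,1/4]$, set

$$\pi^\lambda=\pi_\theta+\frac\lambda\eta(\pi_{\theta'}-\pi_\theta),\qquad \psi^\lambda=\nabla\pi_\theta+\frac\lambda\eta(\nabla\pi_{\theta'}-\nabla\pi_\theta).$$

Run $\pi^\lambda$ for one episode, draw $t$ uniformly from $\{1,\dots,H\}$, and keep transition $t$ if it exists. Define

$$Y_\lambda=(1-\gamma)H\,\mathbf 1\{t\le\tau\}\,\frac{\psi^\lambda(a_t|s_t)}{\pi^\lambda(a_t|s_t)}\sum_{j=\max(t,h+1)}^{\min(\tau,H)}r_j.$$

The statistic $Y_0$ depends only on $\theta$.

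**Proposition 5 (Gradient Differences).** *Under A.1, $\pi^\lambda$ is a policy, $\mathbb EY_0=\nabla J^{\rm tail}(\theta)$, and $\|Y_\lambda\|\le4H^2\mathbf 1\{\tau>h\}$. There is a signed measure $\nu$ on $[0,1/4]$, depending only on $H$ and $\eta$, with the following property. Draw $\lambda$ from $|\nu|/\|\nu\|_1$, where $\|\nu\|_1$ is the total mass of $|\nu|$, and set $Y'=\|\nu\|_1\frac{d\nu}{d|\nu|}(\lambda)\,Y_\lambda$. Then*

$$\mathbb EY'=\nabla J^{\rm tail}(\theta')-\nabla J^{\rm tail}(\theta),\qquad \|Y'\|\le32H^4\eta\,\mathbf 1\{\tau>h\}.$$

## 5 Segment Replay for Policy Optimization

The algorithm uses replay to find a good starting point and to supply the head gradient. It then tracks the tail gradient recursively. Its parameters are

$$\eta=\frac{\varepsilon}{4L},\quad k_{\max}=\Big\lfloor\frac{16\Delta}{\eta\varepsilon}\Big\rfloor+1,\quad n_1=\Big\lceil CH^8\log\frac1\varepsilon\,\Big(\frac{\gamma^h}{\varepsilon^2}+\frac1\varepsilon\Big)\Big\rceil,\quad n_2=\lceil\eta n_1\rceil.$$

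**Algorithm 1 (Policy Gradient with Segment Replay).**

1. **Replay.** Collect $2n_0$ episodes of $\pi_0$ and construct $\widehat J$ and $\widehat G$. Let $\theta_1$ maximize $\widehat J$ over $\mathcal N$.
2. For $k=1,\dots,k_{\max}$:
   - **Tail estimation.** If $\lceil1/\eta\rceil$ divides $k-1$, let $\widehat T_k$ be the average of $n_1$ new copies of $Y_0$ at $\theta_k$. Otherwise let $\widehat T_k$ be $\widehat T_{k-1}$ plus the average of $n_2$ new copies of $Y'$ for $(\theta_{k-1},\theta_k)$.
   - **Stopping test.** Let $\widehat\nabla_k=\widehat G(\theta_k)+\widehat T_k$, and let $\theta^+$ be the projection of $\theta_k+\widehat\nabla_k/L$ onto $\Theta$. If $\|\theta^+-\theta_k\|\le\eta$, return $\theta^+$.
   - **Update.** Otherwise obtain $\theta_{k+1}$ by moving a distance $\eta$ from $\theta_k$ toward $\theta^+$.

Step 1 searches a net, so we claim statistical efficiency for it and no computational efficiency.

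## 6 Finite-Time Convergence Analysis and Lower Bounds

**Theorem 6 (Convergence of Segment Replay).** *Under A.1–A.3, Algorithm 1 is an $(m,\ell)$-learner. With probability at least $2/3$, it returns an $\varepsilon$-stationary point. The number of episodes it uses is*

$$\widetilde O\big((d+\log|\mathcal V|)\,\varepsilon^{-2}+\beta\gamma^{2h}\varepsilon^{-3}\big).$$

The two factors of $\gamma^h$ have different sources. Replay leaves an optimality gap of order $\beta\gamma^h+\varepsilon$, and the tail estimator has variance $\widetilde O(\gamma^h)$.

**Corollary 7 (No Buffer).** *Under A.1 alone, for any closed convex $\Theta$ including $\mathbb R^d$, a $(1,1)$-learner finds an $\varepsilon$-stationary point with probability at least $2/3$. It uses $O(\varepsilon^{-3}\operatorname{polylog}(1/\varepsilon))$ episodes, independently of $d$, and uses each transition only once.*

Our main result shows that neither rate can be improved in its dependence on $\varepsilon$, $\beta$ and $h$.

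**Theorem 8 (Limits of Experience Replay).** *For all integers $\ell,K\ge1$ and all $\beta\in[\varepsilon,1]$, there is a problem satisfying A.1 and A.2, with two actions, $|\mathcal V|=1$ and $d=2K+1$, such that every $(m,\ell)$-learner that solves it for $\varepsilon$-stationarity needs at least*

$$\frac1C\Big(\varepsilon^{-2}+d^{-(9m+11)}\,\beta\gamma^{2h}\,\varepsilon^{-3+9/K}\Big)$$

*episodes. For any fixed $\delta_0>0$, all ratios $f_\theta$ can be placed in $[1-\delta_0,1+\delta_0]$, with $C$ then also depending on $\delta_0$.*

Taking $K=\lceil\log(1/\varepsilon)\rceil$ gives $\varepsilon^{9/K}\ge e^{-9}$, and unused coordinates can always be added. Theorems 6 and 8 therefore give the following.

**Corollary 9 (Minimax Rate).** *Let $d\ge2\lceil\log(1/\varepsilon)\rceil+1$, with $d$ and $\log|\mathcal V|$ at most polylogarithmic in $1/\varepsilon$. The minimax number of episodes is $\widetilde\Theta(\varepsilon^{-2}+\beta\gamma^{2h}\varepsilon^{-3})$, uniformly in $\ell$ and $\beta$.*

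Three conclusions follow.

- **Selection alone is insufficient.** The hard policies can be made to pass any fixed positive KL threshold. Without a critic, an unlimited step-based buffer still gains only logarithmic factors over Corollary 7.
- **Segment length substitutes for critic accuracy.** One more stored step is worth a factor $\gamma^2$ in critic error. The rate $\widetilde O(\varepsilon^{-2})$ is attainable exactly when $\beta\gamma^{2h}=\widetilde O(\varepsilon)$.
- **The separation occurs in fixed dimension.** With $d=21$ and no critic, step-based learners need $\Omega(\varepsilon^{-2.1})$ episodes, while episode-based learners need only $\widetilde O(\varepsilon^{-2})$.

For global optimization, the bias in Proposition 4 cannot be removed with polynomially many episodes.

**Theorem 10 (Near-Optimal Policies).** *Under A.1–A.3, $\widetilde O((d+\log|\mathcal V|)\varepsilon^{-2})$ episodes suffice to find a policy with optimality gap at most $C\beta\gamma^h+\varepsilon$. For every $d\ge2$ and finite $\ell$, there is a problem with $\Theta=[0,4]^d$ and $|\mathcal V|=1$ on which an $(m,\ell)$-learner needs $2^d/C$ episodes to reach gap $\beta\gamma^hd^{-3(m+1)}/C$.*

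Without a critic, a suitable inverse-polynomial accuracy thus costs $\operatorname{poly}(d)$ episodes with episode-based replay and $2^{\Omega(d)}$ with step-based replay.

**Remark 11 (Full Use of New Episodes).** For $\beta=1$, both lower bounds hold for a stronger learner. When it runs a policy $\pi_\theta$, it may also receive all actions, and all per-step likelihoods and scores at a bounded number of parameters chosen before the episode. This covers REINFORCE and its recursive variance-reduced versions, combined with any segment buffer.

**Remark 12 (Scope).** A buffer that keeps every transition with its successor state can reassemble episodes, and so belongs to the case $\ell=\infty$. For such a buffer, Theorem 8 limits every guarantee that remains valid when the transitions come from independent episodes. The lower bounds also require the critic to be learned. An oracle for the exact advantage $A^\theta$ would evaluate every policy from one old batch, since $J(\theta)=J(\pi_0)-\mathbb E_{s\sim d_0,a\sim\pi_0}[A^\theta(s,a)]$ (Kakade and Langford, 2002).

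## 7 Conclusion

Once policies overlap, the worst-case value of replay is governed by the single quantity $\beta\gamma^{2h}$. Reaching the rate $\varepsilon^{-2}$ requires an accurate critic class or segments of logarithmic length, and no rule for selecting samples replaces them. The sharp dependence on $1-\gamma$ and $d$ remains open, as does a computationally efficient version of the replay step.

## Appendix A. Proofs of Preliminary Results

### A.1 Proofs of Lemmas 1 and 2

Let $p_\theta$ be the product of the first $t$ action probabilities, and let $\Sigma_\theta$ be the sum of their scores. Then $\nabla p_\theta=p_\theta\Sigma_\theta$ has norm at most $tp_\theta$. Along a unit-speed line it is Lipschitz, with derivative of norm at most $(t^2+t)p_\theta$ almost everywhere. Integrating over trajectories and using $\sum_tt(t+1)\gamma^{t-1}=2/(1-\gamma)^3$ proves Lemma 1.

Let $P_0$ be the transition operator of $\pi_0$. Cauchy–Schwarz and A.2 give $(P_\theta v)^2\le c\,P_0(v^2)$. Since $d_0=(1-\gamma)\delta_{s_1}+\gamma d_0P_0$, both $\gamma d_0P_0$ and $(1-\gamma)\delta_{s_1}$ are dominated by $d_0$. These facts give the two claims of Lemma 2. ∎

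### A.2 Proof of Proposition 3

Inner products and $\|g\|_1$ refer to $d_0$. By the Bellman equation,

$$\mathbb EZ_{\theta,v,v'}=\langle g,(I-\gamma P_\theta)(v-V^\theta)\rangle-2b\|g\|_1-\omega\|g\|_0^2.$$

Boundedness and A.2 give $\mathbb EZ_{\theta,v,v'}^2\le C\|g\|_0^2$. Put $\varepsilon'=\omega\varepsilon/16$. By (2) and a union bound over $\mathcal N\times\mathcal V^2$, with probability at least $0.9$ every estimate has error at most $\varepsilon'\|g\|_0$.

Fix $\theta$, and let $v^*$ be the approximant from A.3. Then $\|(I-\gamma P_\theta)(v^*-V^\theta)\|_\infty\le2b$. Hence, for every $v'$,

$$\widehat Z_{\theta,v^*,v'}\le\varepsilon'\|g\|_0-\omega\|g\|_0^2\le\varepsilon'^2/(4\omega).\tag{3}$$

Now let $g$ belong to the pair $(\hat v_\theta,v^*)$. We can write $\hat v_\theta-v^*=g+g'$, where $|g'|\le b'$ and $gg'=b'|g|$. Lemma 2 and these properties give

$$\langle g,(I-\gamma P_\theta)g\rangle\ge2\omega\|g\|_0^2,\qquad \langle g,(I-\gamma P_\theta)g'\rangle\ge(1-\gamma)b'\|g\|_1=4b\|g\|_1.$$

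The term involving $v^*-V^\theta$ is at least $-2b\|g\|_1$. Therefore $\mathbb EZ_{\theta,\hat v_\theta,v^*}\ge\omega\|g\|_0^2$.

By (3) and the definition of $\hat v_\theta$, we get $\omega\|g\|_0^2-\varepsilon'\|g\|_0\le\varepsilon'^2/(4\omega)$. Thus $\|g\|_0\le2\varepsilon'/\omega=\varepsilon/8$. Finally, $|\hat v_\theta-V^\theta|\le b+b'+|g|$ and $b+b'\le5\beta/(1-\gamma)^2$. ∎

### A.3 Proof of Proposition 4

Condition on the first batch, and assume the event of Proposition 3. Iterating A.2 gives $\mathbb E[\mathbf 1\{\tau\ge t\}F_t^2]\le\kappa^{2t}/\gamma$. By Minkowski's inequality, $X_\theta$ and $X'_\theta$ have second moments at most $C$, uniformly in $h$. Their means are

$$\mathbb EX_\theta=J(\theta)+(1-\gamma)\big[(\gamma P_\theta)^h(\hat v_\theta-V^\theta)\big](s_1),\qquad \mathbb EX'_\theta=\nabla J^{\rm head}(\theta).$$

By Proposition 3 and Lemma 2, the bias of $X_\theta$ is at most $5\beta\gamma^h/(1-\gamma)+\varepsilon/8$. By (2), with probability at least $0.9$ all estimation errors on $\mathcal N$ are at most $\varepsilon/128$. Both $J$ and $\nabla J^{\rm head}$ are $L$-Lipschitz, so passing from $\mathcal N$ to $\Theta$ costs at most another $\varepsilon/128$. All claims follow. ∎

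### A.4 Proof of Proposition 5

Assumption A.1 gives $|\pi_{\theta'}-\pi_\theta|\le(e^\eta-1)\pi_\theta\le2\eta\pi_\theta$ and $\|\nabla\pi_{\theta'}-\nabla\pi_\theta\|\le3\eta\pi_\theta$. Hence $\pi^\lambda\ge\pi_\theta/2$ and $\|\psi^\lambda\|\le2\pi_\theta$. So $\pi^\lambda$ is a policy, and the bound on $Y_\lambda$ holds.

Consider the term of $\mathbb EY_\lambda$ with kept time $t$ and reward time $j$, where $t\le j\le H$. The denominator cancels the probability of $a_t$. What remains is the integral of

$$r_j\,\psi^\lambda(a_t|s_t)\prod_{j'\le j,\ j'\ne t}\pi^\lambda(a_{j'}|s_{j'})$$

against a measure that does not depend on $\lambda$. Thus $\mathbb EY_\lambda$ is a polynomial in $\lambda$ of degree at most $H$. By the product rule, it equals $\nabla J^{\rm tail}(\theta)$ at $\lambda=0$ and $\nabla J^{\rm tail}(\theta')$ at $\lambda=\eta$.

Markov's polynomial inequality states that $\sup|p'|\le8H^2\sup|p|$ on $[0,1/4]$ for real polynomials of degree at most $H$. The functional $p\mapsto p(\eta)-p(0)$ therefore has norm at most $8H^2\eta$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\nu$ with $\|\nu\|_1\le8H^2\eta$. Applying this to each coordinate of $\mathbb EY_\lambda$ completes the proof. ∎

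## Appendix B. Proofs of Main Theorems

### B.1 Proofs of Theorem 6 and Corollary 7

Between two refreshes, the error $\widehat T_k-\nabla J^{\rm tail}(\theta_k)$ is a sum of martingale differences, one per episode. By Proposition 5, each has norm at most $b_0=64H^4/n_1$. Since $\mathbb P(\tau>h)=\gamma^h$, their conditional second moments sum to at most

$$\frac{16H^4\gamma^h}{n_1}+\frac1\eta\cdot\frac{(32H^4\eta)^2\gamma^h}{n_2}\le\frac{CH^8\gamma^h}{n_1}=:\sigma^2.$$

The norm of such a Euclidean martingale ever reaches $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2b_0x/3))$ (Pinelis, 1994, Theorem 3.4). Take $x=\varepsilon/32$ and a union bound over refreshes. With probability at least $0.9$, all tail errors are at most $\varepsilon/32$. Together with Proposition 4 and the choice of $H$, this gives

$$\|\widehat\nabla_k-\nabla J(\theta_k)\|\le\varepsilon/16\quad\text{for all }k$$

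with probability at least $0.7$. We work on this event.

If the algorithm stops, $\widehat\nabla_k-L(\theta^+-\theta_k)$ lies in the normal cone at $\theta^+$. Its distance from $\nabla J(\theta^+)$ is at most $\varepsilon/16+2L\eta<\varepsilon$.

Otherwise, the projection inequality gives $\langle\widehat\nabla_k,\theta^+-\theta_k\rangle\ge L\|\theta^+-\theta_k\|^2$. The estimated slope in the update direction is then at least $L\eta=\varepsilon/4$, so

$$J(\theta_{k+1})-J(\theta_k)\ge\eta\Big(\frac\varepsilon4-\frac\varepsilon{16}\Big)-\frac{L\eta^2}2=\frac{\eta\varepsilon}{16}.$$

The initial gap is at most $\Delta$, so the algorithm stops by iteration $k_{\max}$. Step 2 uses at most

$$k_{\max}n_2+(\eta k_{\max}+1)n_1=\widetilde O\big(\Delta\varepsilon^{-2}+\Delta\gamma^h\varepsilon^{-3}\big)$$

episodes. Substituting $\Delta$ and adding $2n_0$ proves Theorem 6.

For Corollary 7, omit Step 1 and start anywhere. Set $\widehat G=0$ and $\Delta=2$, and replace $h$ by $0$ in the definitions of the head, the tail, $Y_\lambda$ and $n_1$. The same argument then uses only A.1 and does not involve $d$. ∎

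### B.2 Key Proof Technique for the Lower Bounds

We first plant an arbitrary bounded function $\mu$ in an MDP. Its values are encoded in correlations among $m+1$ states, placed so far apart that $m$ segments must miss one of them. A whole episode reveals noisy values of $\mu$ on an entire lattice. The kept segments are worth only about one noisy evaluation, which the learner may spread over several locations.

**Lemma 13 (Planting).** *Fix a box $\Theta$, a finite $\ell$, and $\beta$. There are a two-action problem satisfying A.1 and A.2 with $|\mathcal V|=1$, a smooth probability density $\rho$ supported in $[-\frac12,\frac12]^d$, and a number $\alpha$ with*

$$\beta\gamma^hd^{-3(m+1)}/C\le\alpha\le\beta\gamma^h,$$

*such that the following holds. For every $N$ and every measurable $\mu:\mathbb R^d\to[-\frac12,\frac12]$, there are a random MDP satisfying A.3 and an idealized source of episodes with these properties.*

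*(a) As $N\to\infty$, $J$ and $\nabla J$ converge in probability, uniformly on $\Theta$, to the convolution $\alpha\,\mu*\rho$ and its gradient.*

*(b) For any learner, the records of $n$ episodes from the random MDP and from the idealized source are within $n^2/N$ in total variation.*

*(c) Each behavior policy $\pi$ determines a measure $p_\pi$ on $\mathbb R^d$ of mass at most $1$, which does not depend on $\mu$. Under any rule for requesting segments, the KL divergence between the records of one idealized episode under $\mu'$ and $\mu$ is at most*

$$\mathcal I\int(\mu-\mu')^2\,dp_\pi,\qquad \mathcal I=(m+1)\beta^2\gamma^h.$$

*Neither $\alpha$ nor $\rho$ depends on $\Theta$.*

We then plant a landscape whose stationary points reveal the last of a sequence of hidden keys. Fix integers $T\ge1$ and $M\ge2$, and let $R=50M$. The keys are $y_0,\dots,y_{T+1}\in\{0,50,\dots,50(M-1)\}^K$.

A parameter consists of a scalar clock $u$ and two vector registers:

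$$(u,x^0,x^1)\in\Theta=[0,4R(T+2)]\times[0,R]^K\times[0,R]^K.$$

On the set $\Theta^+$ of points within $\ell_\infty$ distance $1$ of $\Theta$, define

$$u_i=u-4Ri,\qquad e_i=\|x^{i\bmod2}-y_i\|_\infty\le R+1,$$

$$D_0=u_0-6R,\qquad D_i=\max\{e_i,\ e_{i-1}-u_i,\ u_i-6R\}\quad(1\le i\le T).$$

For $0\le i\le T$, stage $i$ occupies the region $E_i=\{D_i\le20\}$. This region lies in the slab $S_i=\{-20\le u_i\le6R+20\}$. Nonconsecutive slabs are more than $2$ apart. Set

$$\Phi_i=u+4R(i+1)-e_i-e_{i+1}-6(D_i-10)_+,\qquad \Phi(w)=\max\Big\{-u,\ \max_{i:\,w\in E_i}\Phi_i(w)\Big\}.$$

Then $|\Phi|\le21RT$. The term $-e_{i+1}$ is the only hint that stage $i$ gives about the next key.

**Lemma 14 (No Other Stationary Points).** *If $\theta\in\Theta$ and $e_T(\theta)\ge15$, there is a feasible direction $v$ at $\theta$ with $\|v\|\le2\sqrt d$ and $\langle\nabla(\Phi*\rho)(\theta),v\rangle\ge1$.*

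Both lemmas are proved in Appendix C.

### B.3 Proof of Theorem 8

We prove the two terms separately and use the problem that gives the larger bound.

**First term.** Take $\Theta=[0,\frac12]^d$, with first coordinate $\theta^{(1)}$, and actions $\pm1$. Let $\pi_\theta(a|s_1)=(1+a\delta_0\theta^{(1)})/2$ for a small constant $\delta_0$. All other action laws, and $\pi_0$, are uniform.

The second state pays $\pm1$, with conditional mean $2\varsigma a\varepsilon/((1-\gamma)\gamma\delta_0)$ for an unknown sign $\varsigma$. The process is then absorbed, and all other rewards are zero. Thus $J=2\varsigma\varepsilon\theta^{(1)}$, and $\mathcal V=\{r\}$ satisfies A.3 because $\beta\ge\varepsilon$.

The two signs have disjoint sets of $\varepsilon$-stationary points, and their episode laws have KL divergence at most $C\varepsilon^2$. Pinsker's inequality gives the bound $\varepsilon^{-2}/C$.

**Second term.** Choose

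$$M=\big\lceil(400(m+1)\varepsilon^{-3})^{1/K}\big\rceil,\qquad T_0=\frac{\alpha}{168\sqrt d\,R\,\varepsilon},\qquad T=\lfloor T_0\rfloor.$$

Since $R\le C\varepsilon^{-3/K}$,

$$T_0^3/\mathcal I\ \ge\ d^{-(9m+11)}\beta\gamma^{2h}\varepsilon^{-3+9/K}/C.\tag{4}$$

If $T_0<1$, then $T_0^3/\mathcal I\le T_0^2/\mathcal I\le\varepsilon^{-2}$, and the first term suffices. So assume $T\ge1$. The sides of $\Theta$ are at most $12RT\le1/\varepsilon$. We may also assume that the learner uses $n\le\varepsilon^{-3}$ episodes.

Draw the keys independently and uniformly. Plant $\mu=\Phi/(42RT)$, extended by zero outside $\Theta^+$. By Lemma 14, wherever $e_T\ge15$ the gradient of $\alpha\,\mu*\rho$ has distance at least $\alpha/(84RT\sqrt d)\ge2\varepsilon$ from the normal cone. There are finitely many key sequences. For large $N$, Lemma 13(a) and (b) therefore show that the output $\hat\theta$ on the idealized source satisfies

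$$\mathbb P(e_T(\hat\theta)<15)\ge0.6.\tag{5}$$

Let $\pi^{(k)}$ be the behavior policy in episode $k$, and put $W_i=\sum_{k\le n}p_{\pi^{(k)}}(S_i)$. Each point lies in at most two slabs, so $\sum_iW_i\le2n$. We show that each $W_i$ with $0\le i<T$ is large.

Fix such an $i$. Define $\mu_i$ in the same way as $\mu$, but delete all stages after $i$ and delete the term $-e_{i+1}$ from $\Phi_i$. Then $|\mu_i|\le\frac12$, and $\mu_i$ depends only on $y_0,\dots,y_i$. Moreover,

$$(\mu-\mu_i)^2\le T^{-2}\,\mathbf 1_{S_i}+\mathbf 1_{\bigcup_{j>i}E_j}.\tag{6}$$

A fixed point lies in at most two slabs, and each of its registers is within distance $20$ of at most one possible key. Given $y_0,\dots,y_i$, it therefore belongs to $\bigcup_{j>i}E_j$ with probability at most $2M^{-K}$.

Put $B=T^2/(200\mathcal I)$. Abort the learner just before any episode that would push the running sum defining $W_i$ above $B$. Under $\mu_i$, its record is independent of the later keys. By the chain rule, Lemma 13(c) and (6), the divergence of its record under $\mu_i$ from its record under $\mu$, averaged over the keys, is at most

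$$\mathcal I\,(B/T^2+2nM^{-K})\le1/100.$$

Under $\mu_i$, the learner finishes with $e_T(\hat\theta)<15$ with probability at most $M^{-K}$. The inequalities of Pinsker and Jensen then give, under $\mu$,

$$\mathbb P\big(W_i\le B,\ e_T(\hat\theta)<15\big)\le M^{-K}+\sqrt{1/200}\le0.1.$$

By (5), $\mathbb P(W_i>B)\ge1/2$. Summing expectations over $i$ gives $2n\ge TB/2$. Hence

$$n\ge\frac{T^3}{800\,\mathcal I}\ge\frac{T_0^3}{6400\,\mathcal I},$$

and (4) completes the proof. In both problems $|f_\theta-1|\le\delta_0$, and the constant $\delta_0$ may be decreased freely. ∎

### B.4 Proof of Theorem 10

The upper bound is Proposition 4. For the lower bound, draw $y$ uniformly from $\{0,4\}^d$ and plant $\mu(w)=\frac12\mathbf 1\{\|w-y\|_\infty\le\frac12\}$.

The function $\alpha\,\mu*\rho$ equals $\alpha/2$ at $y$ and vanishes at $\ell_\infty$ distance at least $1$ from $y$. For large $N$, a learner that reaches gap $\alpha/4$ must therefore output a point within distance $1$ of $y$ with probability at least $0.6$ on the idealized source.

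Under $\mu'=0$, this event has probability at most $2^{-d}\le1/4$. By Lemma 13(c), the divergence between the two records, averaged over $y$, is at most $\mathcal In2^{-d}/4$. Pinsker's inequality gives $n\ge2^d/C$. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proofs of Lemma 13 and Remark 11

**The MDP.** Let $\Lambda$ be the set of points of $\mathbb Z^d$ within $\ell_\infty$ distance $2$ of $\Theta$. Define the *decision times* $t_j=2+j(\ell+1)$ for $0\le j\le m$, so that $t_m=h+m+2$.

A *case* consists of three random objects:

- a shift $U$, uniform on $[0,1)^d$;
- independent uniform signs $\sigma_2,\dots,\sigma_{t_m}$, called masks;
- sign vectors $\xi^0,\dots,\xi^m\in\{\pm1\}^\Lambda$. Given $U$, the tuples $(\xi^0_q,\dots,\xi^m_q)$ are independent across $q$, with probabilities $2^{-(m+1)}(1+\mu_q\prod_j\xi^j_q)$, where $\mu_q=\mu(q+U)$.

Any $m$ of the $m+1$ sign vectors are jointly uniform.

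Draw a table of $N$ independent cases. The actions are $\pm1$. From $s_1$, the MDP picks a case $z$ uniformly. At time $2\le t\le t_m$, the state is $(t,z,o_t)$, where $o_t$ is $\sigma_t$ times the product of the actions at earlier decision times. At time $t_j$, the state also displays $(U,\xi^j)$. The table and the state determine the action product, so the process is Markov.

At time $t_m+1$, the process enters one of two states with reward $r^*=\pm1$. The conditional mean of $r^*$ is $\frac\beta2\prod_ja_{t_j}$. The process then enters an absorbing state, and all other rewards are zero.

The state space contains all labels $z\in\mathbb N$ and all displays, and unreachable states lead to absorption. It therefore does not depend on the table. The reward is a function of the state, and $\|r-V^\theta\|_\infty\le\beta/2$. So A.3 holds with $\mathcal V=\{r\}$.

**The policies.** Let $\varphi(w)=\prod_{i=1}^d\varphi_1(w_i)$, where $\varphi_1:\mathbb R\to[0,1]$ is smooth, equals $1$ on $|x|\le\frac12-\frac1{4d}$, and vanishes on $|x|\ge\frac12$. We may take $|\varphi_1'|\le Cd$ and $|\varphi_1''|\le Cd^2$. Then the gradient and Hessian of $\varphi$ have norms at most $Cd^3$, and $\int\varphi^{m+1}\ge\frac12$.

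At a state displaying $(U,\xi)$, set

$$\pi_\theta(a|s)=\frac12\Big(1+a\,\delta\sum_{q\in\Lambda}\xi_q\,\varphi(\theta-q-U)\Big),\qquad\delta=\delta_0d^{-3}.$$

At other states $\pi_\theta$ is uniform, and $\pi_0$ is uniform everywhere. At most one summand is nonzero at any $\theta$. Hence A.1 and A.2 hold for a small constant $\delta_0$.

**Proof of (a) and (b).** The objective is the average over the table of

$$(1-\gamma)\gamma^{t_m}\frac\beta2\,\delta^{m+1}\sum_q\Big(\prod_j\xi^j_q\Big)\varphi(\theta-q-U)^{m+1}.$$

The mean of this expression is $\alpha\,(\mu*\rho)(\theta)$, where

$$\rho=\frac{\varphi^{m+1}}{\int\varphi^{m+1}},\qquad\alpha=(1-\gamma)\gamma^{t_m}\frac\beta2\,\delta^{m+1}\int\varphi^{m+1}.$$

The summands and their gradients are uniformly bounded and uniformly Lipschitz on the compact set $\Theta$. The uniform law of large numbers gives (a).

The idealized source also draws $z$ uniformly from $\{1,\dots,N\}$, but it draws a new case in every episode. It can be coupled with the random MDP until a label repeats, which gives (b).

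**Proof of (c).** Each mask is used once. So in an idealized episode the signs $o_t$ are independent, uniform, and independent of $(z,U,\xi^0,\dots,\xi^m)$. Given all these variables, the actions up to time $t_m$ are independent with laws $\pi(\cdot|s_t)$. We generate these steps regardless of $\tau$.

Fix $j$. Let $\mathcal O_j$ consist of $\tau$, $z$, $U$, all $o_t$, all $\xi^i$ with $i\ne j$, and all actions up to time $t_m$ except $a_{t_j}$. Its law does not depend on $\mu$. Define *view $j$* to be $(\mathcal O_j,\ r^*\mathbf 1\{\tau\ge t_m\})$. Steps after time $t_m$ can be generated from $r^*$ without knowing $\mu$.

Let $\chi=\prod_{i\ne j}\xi^i$, taken coordinatewise. It is uniform given $(z,U,o_{t_j})$. Given $\mathcal O_j$, the coordinates of $\xi^j$ are independent with means $\mu_q\chi_q$.

Expand the mean action at time $t_j$ in the displayed signs as $\sum_{S\subseteq\Lambda}\hat a_S\prod_{q\in S}\xi_q^j$. The coefficients depend on $(z,U,o_{t_j})$ and satisfy $\sum_S\hat a_S^2\le1$. Writing $\mu^S=\prod_{q\in S}\mu_q$, and likewise $\chi^S$, we obtain

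$$\mathbb E_\mu[r^*\mid\mathcal O_j]=\frac\beta2\Big(\prod_{i\ne j}a_{t_i}\Big)\sum_S\hat a_S\,\mu^S\chi^S.$$

Two signs with means $x,x'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(x-x')^2$. Also $\mathbb P(\tau\ge t_m)\le\gamma^h$. By Parseval's identity, the divergence of view $j$ is at most

$$\beta^2\gamma^h\ \mathbb E\sum_S\hat a_S^2\,(\mu^S-\mu'^S)^2.$$

Telescoping the product and applying Cauchy–Schwarz gives

$$(\mu^S-\mu'^S)^2\le|S|\,4^{1-|S|}\sum_{q\in S}(\mu_q-\mu'_q)^2.$$

Let $p^j$ be the expectation of the random measure that puts mass $\sum_{S\ni q}|S|4^{1-|S|}\hat a_S^2$ at each point $q+U$. Its mass is at most $1$, because $k^24^{1-k}\le1$ for all integers $k\ge1$. The divergence of view $j$ is then at most $\beta^2\gamma^h\int(\mu-\mu')^2dp^j$.

A segment contains at most $\ell+1$ consecutive states, and so at most one decision state. The learner therefore misses some decision state. Let $j^*$ be the smallest missed index. Given the learner's random seed, the event $\{j^*=j\}$ and the record on that event can be computed from view $j$, by simulating the requests until one of them includes $s_{t_j}$.

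Write KL divergence as the integral of the nonnegative function $p\log(p/q)-p+q$. By the log-sum inequality, the contribution of $\{j^*=j\}$ to the divergence of the record is at most the divergence of view $j$. Summing over $j$ proves (c), with $p_\pi=\frac1{m+1}\sum_jp^j$. ∎

**Proof of Remark 11.** Given $U$, the behavior policy $\pi_\theta$ and the extra outputs involve only a bounded number of lattice points $q$. If $\tau<t_m-1$, the record does not involve $\xi^m$, so its law does not depend on $\mu$.

Otherwise, add to view $j$ the action $a_{t_j}$ and the signs $\xi^j_q$ at those lattice points. The enlarged view determines the extra outputs. Its law depends on $\mu$ only through the conditional means $\mu_q\chi_q$ of the added signs. Its divergence is therefore at most $\frac43\mathbb E\sum_q(\mu_q-\mu_q')^2$, summed over those points.

Since $\mathbb P(\tau\ge t_m-1)\le\gamma^h$, property (c) holds with $\mathcal I$ replaced by a constant times $\gamma^h$. For $\beta=1$, this changes only the constants in Sections B.3 and B.4. ∎

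### C.2 Proof of Lemma 14

Let $Q$ be the $\ell_\infty$ ball of radius $1$ around $\theta$. We find a feasible $v$ with $\|v\|_\infty\le2$ such that

$$\Phi(w+\lambda v)\ge\Phi(w)+\lambda\quad\text{whenever }\lambda\ge0\text{ and }w,\,w+\lambda v\in Q.\tag{7}$$

Integrating (7) against $\rho(\theta-w)$ and letting $\lambda\downarrow0$ proves the lemma.

Since $\Phi$ is a maximum, it suffices to check two things for the piece that attains it at $w$. Along $v$, the piece must grow at rate at least $1$, and the point must stay in that piece's region. All rates below are right derivatives of piecewise linear functions.

We use three facts.

- On $Q$, each $D_i$ differs from $D_i(\theta)$ by at most $2$.
- On $E_i$, we have $u+4Ri+R\le\Phi_i\le u+4R(i+1)$, because $R\ge100$. So $\Phi$ equals the piece of the latest region containing the point, and equals $-u$ outside all regions.
- Let $v_i$ move register $x^{i\bmod2}$ toward $y_i$, at unit speed in each coordinate where their distance at $\theta$ exceeds $2$, and at speed zero in the others. This direction is feasible. Inside $Q$, it never increases $e_i$, and it decreases $e_i$ at rate $1$ wherever $e_i>3$.

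Write $\partial_u$ for the unit vector of the clock.

**Case 1: $D_i(\theta)<15$ for some $i$.** Take the largest such $i$. Then $i<T$, because $D_T\ge e_T$. Also $Q\subset E_i$, so only $\Phi_i$ and $\Phi_{i+1}$ can attain the maximum on $Q$. The last term of $D_{i+1}$ is negative on $Q$.

If $u_i(\theta)\le6R$, take $v=\partial_u$, which is feasible. The distances $e_j$ are constant, the middle terms of $D_i$ and $D_{i+1}$ decrease, and their last terms stay at most $1$. So $\max(D_i,10)$ and $\max(D_{i+1},10)$ do not increase. Both pieces grow at rate at least $1$, and neither region is left.

If $u_i(\theta)>6R$, then $u_i\ge u_{i+1}\ge2R-1$ on $Q$, so the middle terms of $D_i$ and $D_{i+1}$ are negative there. Hence $D_{i+1}=e_{i+1}$ on $Q$, and this is at least $13$ by the choice of $i$. Take $v=v_{i+1}$. Then $e_{i+1}$ decreases at rate $1$, while $u$, $e_i$, $e_{i+2}$ and $\max(D_i,10)$ are constant. Again both pieces grow at rate at least $1$, and neither region is left.

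**Case 2: $D_i(\theta)\ge15$ for all $i$.** Every $D_i$ is at least $13$ on $Q$. The direction $-\partial_u$ is feasible, because $D_0(\theta)>0$ implies $u>0$.

If $Q$ meets no $E_i$ with $i\ge1$, take $v=-\partial_u$. Then $-u$ grows at rate $1$, $D_0$ decreases, and $\Phi_0$ grows at rate $5$.

Otherwise let $i\ge1$ be the largest index for which $E_i$ meets $Q$, and take

$$v=-\partial_u+2v_i+2v_{i-1}.$$

Only $E_{i-1}$ and $E_i$ can meet $Q$. We claim that $D_{i-1}$ and $D_i$ both decrease at rate at least $1$ on $Q$.

On $Q$ we have $u_{i-1}\ge4R-22$, so the middle term of $D_{i-1}$, if present, is negative. When a first term attains the maximum in $D_{i-1}$ or $D_i$, it is at least $13$ and decreases at rate $2$. Last terms always decrease at rate $1$.

It remains to consider a point where $e_{i-1}-u_i=D_i\ge13$. If $e_{i-1}\le3$ there, then $u_i\le-10$ and so $u_{i-1}<6R$. This would give $D_{i-1}\le3$, a contradiction. Hence $e_{i-1}>3$, and the middle term changes at rate $-2+1=-1$. The claim follows.

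Thus neither region is left. Each $e_j$ changes at rate at most $2$, so $\Phi_{i-1}$ and $\Phi_i$ grow at rate at least $-1-2-2+6=1$. The piece $-u$ also grows at rate $1$. This proves (7). ∎
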